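# Combination Locks Determine the Cost of Teaching a Model-Free Student

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a teacher must intervene when a reinforcement learner has no model of its environment and may explore for only polynomially many episodes. The student knows a class of functions containing the teacher's action values, and nothing about the dynamics. It announces expected utilities, and the teacher shows one action whenever an announcement is too low. We prove that the number of such corrections a class requires, in the worst case over the domains built on it, is exactly the number of dials of the largest combination lock it can express. No constant or logarithmic factor is lost in this count. We also show that the announcements are essential: there are classes for which one correction suffices, but a student who merely requests demonstrations needs arbitrarily many.

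## 1 Introduction

A teacher's time usually costs far more than a student's. Walsh, Hewlett and Morrison [1] therefore proposed minimizing the number of teacher interactions while keeping autonomous exploration polynomial. Their student announces its expected utility, and their teacher demonstrates only if it can do better. They bounded the number of demonstrations in terms of the pessimistic mistakes of a model learner, with the aim of reserving the teacher for concepts the student cannot learn alone. Their result is an upper bound, however, and it needs a learnable model of the dynamics.

Many agents have only a class $F$ of value functions. Even when $F$ is linear and contains the optimal action values, autonomous learning can take exponentially long [2]. A teacher removes this barrier [3, 4], but the known upper bounds on its effort grow with the dimension or log-cardinality of $F$. They charge the teacher for the whole class, including the parts the student could have learned from rewards.

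We find the exact charge. The *lock depth* $L_{K,\lambda}(F)$ is the largest number of dials, each with $K$ positions, in a combination lock that $F$ can express with margin $\lambda$. For horizon $H$, accuracy $\epsilon$ and failure probability $\delta$, we prove three results.

- A class containing a lock with $\ell$ dials can force $\ell$ corrections on any student limited to $K/20$ episodes (Theorem 1).
- In **every** environment, $L_{K,\epsilon/(13H)}(F)$ corrections and $\mathrm{poly}(K,H,1/\epsilon,1/\delta,\log|F|)$ episodes suffice to match the teacher (Theorem 2). This is our main result. It assumes no Bellman completeness, low rank or coverage, uses no resets, and does not depend on the numbers of states and actions.
- The upper bound fails if announcements are replaced by requests for help (Theorem 3).

Combination locks are the standard illustration of why a teacher is needed [1, 5]. The first two results show that, for a model-free student, they account for every intervention.

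## 2 Background

We first describe the environments and then the interaction protocol.

### 2.1 MDPs and Value Function Classes

We consider episodic MDPs with finite state and action sets, whose states are divided into layers $1,\dots,H$. Let $X_h$ be the set of state-action pairs in layer $h$, and let $X=\bigcup_h X_h$. Rewards lie in a known finite subset of $[0,1]$ and sum to at most $1$ in each episode. None of these cardinalities enters our upper bound. The start distribution, transitions and reward distributions are unknown. The expected return of a policy $\pi$ is $J(\pi)$.

An *instance* consists of an MDP and a teacher with a Markov policy $\pi_T$, which may be stochastic or suboptimal. Write $Q_T$ for the action-value function of $\pi_T$. The student knows a finite class $F\subseteq[0,1]^X$. An instance is *$\lambda$-realizable* if $\|f-Q_T\|_\infty\le\lambda$ for some $f\in F$, and we fix one such $f$ for each instance. *Realizable* means $0$-realizable. Infinite classes can be handled through finite covers.

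For $g\in F$ let $V_g(s)=\max_a g(s,a)$, with $V_g=0$ after layer $H$. The Bellman equation for $Q_T$ gives

$$f(s,a)\le \mathbb E[r+V_f(s')\mid s,a]+2\lambda,\qquad J(\pi_T)\le \mathbb E[V_f(s_1)]+\lambda. \tag{1}$$

### 2.2 Apprenticeship Learning with Announced Utilities

At a state $s$ of its own episode, the student may announce a number $U$. If $\max_aQ_T(s,a)\le U$, the teacher stays silent. Otherwise it makes a *correction*: it shows a maximizing action, with ties broken by a fixed rule that is part of the instance. An optimal teacher simply compares its own value with $U$ and shows its own action.

This protocol differs from that of [1] in two respects. An intervention is a single action instead of a trace, and announcements may be made after the start state. Theorem 1 shows that the second change is unavoidable without a model.

**Definition 1.** *A student has Teacher Interaction (TI) bound $b$ with $N$ episodes on a set of instances if, on each of them, it plays at most $N$ episodes and, with probability at least $1-\delta$, receives at most $b$ corrections and returns a policy $\pi$ with $J(\pi)\ge J(\pi_T)-\epsilon$.*

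Such a student can follow $\pi$ from then on. For polynomial $N$ this is therefore the criterion of [1], specialized to a fixed start distribution.

## 3 Teaching by Correction without a Model

We now define the quantity that governs the TI bound. Fix $K\ge2$ and $\lambda>0$.

**Definition 2.** *A set $Y$ of functions contains a lock with $0$ dials if it is nonempty. It contains a lock with $\ell+1$ dials if there are inputs $x_1,\dots,x_K$ and levels $u_1,\dots,u_K$ such that each of the sets*

$$Y_i=\{g\in Y:\ g(x_i)>u_i+\lambda,\ \ g(x_j)\le u_j\text{ for all }j\ne i\}$$

*contains a lock with $\ell$ dials. The lock depth $L_{K,\lambda}(Y)$ is the largest number of dials of a lock in $Y$.*

A single dial is a one-sided version of a star in the sense of [6, 7]. A lock with $\ell$ dials has $K^\ell$ distinct functions at its leaves, so $L_{K,\lambda}(Y)\le\log|Y|/\log K$.

As in [1, 5], one hypothesis class may be used in many domains. Let $G$ be a finite class of $[0,1]$-valued functions on an arbitrary input set. A *domain over $G$* assigns to each state-action pair $y$ a known input $x_y$ and a known nondecreasing, 1-Lipschitz *readout* $\sigma_y:[0,1]\to[0,1]$. Its value class is

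$$F=\{y\mapsto\sigma_y(g(x_y)):g\in G\}.$$

Readouts do not increase the lock depth. Indeed, a lock in $F$ pulls back to one in $G$ when each level $u$ at $y$ is replaced by $\max\{z:\sigma_y(z)\le u\}$.

**Theorem 1.** *Let $K\ge20$ and let $G$ contain a lock with $\ell\ge1$ dials. There is a domain over $G$ with horizon $2\ell$ and the following property. For every student that plays at most $K/20$ episodes, there is a realizable instance with an optimal teacher on which*

$$\Pr[\text{fewer than }\ell\text{ corrections and }J(\pi)\ge J(\pi_T)-\lambda/2]<1/3.$$

*This holds even if each correction is a trace to the end of the episode and corrections at start states are not counted.*

*Proof.* Unfolding the lock gives a function $g_w$ for each $w\in[K]^\ell$. It also gives an input $x_{v,i}$ and a level $u_{v,i}$ for each string $v$ of length less than $\ell$ and each digit $i$. Let $N=100K^2\ell^2$.

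For each $v$ there are $N$ *halls* $(v,z)$, each with $N$ actions and constant readout $\lambda$. There is also a *dial* $v$ with $K$ actions. Its action $i$ has input $x_{v,i}$ and readout $t\mapsto\min\{\lambda,\max\{0,t-u_{v,i}\}\}$. Episodes start in a uniformly random hall of the empty string. An episode that ends early moves through sink states with reward and readout $0$.

Draw $w$ uniformly, and give each hall an independent, uniformly random *exit* action. When $v$ is a prefix of $w$, the dynamics are as follows.

- In a hall of $v$, the exit ends the episode with reward $\lambda$. Every other action leads to dial $v$.
- At dial $v$, the next digit $i$ of $w$ leads to a uniformly random hall of $vi$. If $vi=w$, it instead ends the episode with reward $\lambda$. Every other digit ends the episode with reward $0$.

The remaining halls and dials are unreachable. There, each action ends the episode and pays its readout of $g_w$. Thus $Q^*$ is exactly the readout of $g_w$. The teacher takes exits and correct digits. Its value is $\lambda$ at every reachable hall and dial, so its silence reveals nothing. A trace from a hall reveals no digit, and a trace from a dial reveals one.

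Halt the student just before an $\ell$-th counted correction. If it is not halted, append one unassisted episode of its output policy. There are then at most $K/10$ episodes and at most $K\ell$ visits to halls. The probability that a hall is repeated, or that an exit is played without having been shown, is less than $1/50$.

Call an action at a dial *blind* if the teacher has not shown that dial's digit. Each wrong blind action ends an episode, so at most $K/10$ are made up to and including the first correct one. Each of these is correct with conditional probability at most $1/(K-K/10)$. Hence a correct blind action occurs with probability at most $1/9$.

With at most $\ell-1$ digits shown, the appended episode earns a reward only if one of these events occurs. This has probability less than $1/7$. A policy of value at least $\lambda/2$ earns a reward with probability at least $1/2$. So the event in the theorem has probability less than $2/7$ on average over the instances. $\square$

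### 3.1 Layered Optimism

To match Theorem 1, the student must explore without overlooking any function that could be refuted cheaply. It must also avoid announcements that would draw an uninformative correction. Algorithm 1 does both relative to a distribution $p$ on $F$.

The student keeps nested sets $A_0\subseteq\dots\subseteq A_H=F$ and acts in layer $h$ on an upper quantile of $A_h$. For $x\in X_h$ define

$$u_h(x)=\max\{u\in[0,1]:p\{g\in A_h:g(x)\ge u\}\ge\theta\},\qquad U_h(s)=\max_au_h(s,a).$$

Set $u_h=0$ if $p(A_h)<\theta$, and set $U_{H+1}=0$. Shrinking $A_h$ can only lower $u_h$. By construction,

$$D_x=\{g\in A_h:g(x)>u_h(x)\}\quad\text{satisfies}\quad p(D_x)<\theta. \tag{2}$$

The parameters are $0<\theta\le\alpha\le1/2$, $\lambda\le1/2$ and $\eta\in(0,1)$, together with

$$\beta=\theta\lambda,\qquad I=\lfloor1/\beta\rfloor+1,\qquad n=\lceil8\beta^{-2}\ln(4I/\eta)\rceil,\qquad n'=\lceil2nIH/\eta\rceil.$$

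---
**Algorithm 1** Survey and Ask

**Survey**$(p)$

1. Set $A_0=\dots=A_H=F$.
2. Begin a *pass*: compute $u_h$ and $U_h$, and run a policy $\pi$ that is greedy for the $u_h$ for $n$ episodes.
3. Call $g$ *exposed at layer $h$* in an episode if $V_g(s_h)>U_h(s_h)+3\lambda$. For each $h$, delete from $A_0,\dots,A_{h-1}$ every $g$ exposed at layer $h$ in any of the $n$ episodes.
4. If $p(A_0)<1-\alpha$, recompute $u_h$ and $U_h$, and return *stuck* with $C=F\setminus A_0$.
5. If the mass deleted in this pass, summed over the sets $A_h$, exceeds $H\beta$, go to line 2.
6. Let $\bar U$ and $\bar R$ be this pass's averages of $U_1(s_1)$ and of the return. If $\bar U-\bar R\le8H\lambda$, return *solved* with $\pi$ and $C=A_0$. Otherwise return *refuted* with $C=\{g:Z(g)>H\beta\}$, where $Z$ is defined below.

**Ask** (available after a stuck survey)

7. For $h=H,H-1,\dots,1$, run the policy of each pass for $n'$ episodes. In layer $h$ of each episode, announce $U_h(s_h)+2\lambda$, using the final $U_h$. Stop at the first correction.
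---

The statistic $Z$ is a weighted Bellman error, in the spirit of [8]. Using the sets as they stood at the start of the pass, let

$$B_h(x)=\{g\in A_h:g(x)\ge u_h(x)\},\qquad \kappa_h(g,x)=\frac{\theta\,\mathbf 1\{g\in B_h(x)\}}{p(B_h(x))}.$$

At the start of a pass $p(A_h)\ge1-\alpha\ge\theta$, so $p(B_h(x))\ge\theta$. Hence $0\le\kappa_h\le1$ and $\sum_gp(g)\kappa_h(g,x)=\theta$. Writing $x_h=(s_h,a_h)$, define $Z(g)$ to be the average, over the $n$ episodes of the pass, of

$$\sum_{h=1}^H\kappa_h(g,x_h)\big(g(x_h)-r_h-V_g(s_{h+1})-2\lambda\big). \tag{3}$$

If Ask receives a correction $x=(s,a)\in X_h$, then $Q_T(x)>u_h(x)+2\lambda$, and so

$$f(x)>u_h(x)+\lambda. \tag{4}$$

We call the correction *valid* if $f\in A_h$. A valid correction places $f$ in the small set $D_x$. The backward order in line 7 is what makes corrections valid.

**Lemma 1.** *Survey makes at most $I$ passes. It returns a set with $p(C)>\alpha$ if stuck, $p(C)\ge1-\alpha$ if solved, and $p(C)>\beta$ if refuted. On every $\lambda$-realizable instance, the following all hold with probability at least $1-\eta$.*

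*(a) If the verdict is refuted, then $f\notin C$.*

*(b) If the verdict is solved and $f\in C$, then $J(\pi)\ge J(\pi_T)-13H\lambda$.*

*(c) If the verdict is stuck and Ask is run, then any correction is valid, and one occurs if $f\in C$.*

*Proof.* The sets $A_0,\dots,A_{H-1}$ begin with total mass $H$, and every pass except the last deletes more than $H\beta$. This bounds the number of passes. The first two bounds on $p(C)$ follow from line 4.

For the third, let $d_h$ be the mass deleted from $A_h$ in the last pass, and consider one episode of that pass. Every $g\in B_h(x_h)$ has $g(x_h)\ge U_h(s_h)$. Unless $g$ was deleted from $A_h$, it also has $V_g(s_{h+1})\le U_{h+1}(s_{h+1})+3\lambda$. The $p$-average of the $h$-th term of (3) is therefore at least

$$\theta\big(U_h(s_h)-r_h-U_{h+1}(s_{h+1})-5\lambda\big)-d_h.$$

These bounds telescope, and $\sum_hd_h\le H\beta$. So a refuted verdict gives

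$$\sum_gp(g)Z(g)\ge\theta(\bar U-\bar R-6H\lambda)>2H\beta.$$

Since $Z\le H$, the left side is at most $H\beta+Hp(C)$. Thus $p(C)>\beta$.

Now condition on the start of a pass. For $g=f$, the sum (3) lies in $[-3H,H]$ and has nonpositive mean by (1). By Hoeffding's inequality, each of the following fails with probability at most $e^{-n\beta^2/8}$:

- $Z(f)\le H\beta$;
- $\mathbb E[V_f(s_1)]-J(\pi)$ exceeds its empirical estimate by at most $\lambda$.

Over all passes these failures have probability at most $\eta/2$. The first statement gives (a). Under the hypotheses of (b), $f$ was never exposed at layer $1$, so the empirical estimate is at most $8H\lambda+3\lambda$. With (1) this gives $J(\pi_T)-J(\pi)\le8H\lambda+5\lambda$, which proves (b).

For (c), draw in advance the episodes that Ask would use for each pass and layer. Fix a pass and a layer. Let $q$ be the probability that an episode of that pass's policy exposes $f$ at that layer, judged by that pass's $U_h$. The probability that this happens among the $n$ survey episodes, but not among the $n'$ episodes of Ask, is at most $nq(1-q)^{n'}\le n/n'$. Over all passes and layers the total is at most $\eta/2$. Assume that none of these failures occurs.

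Let $j$ be the least index with $f\in A_j$ at the end of Survey. If $j=0$, then $f\notin C$ and every correction is valid. If $j\ge1$, then $f$ left $A_{j-1}$ but not $A_j$, so it was exposed at layer $j$ in some pass. Because $U_j$ never increases, one of Ask's episodes for layer $j$ has $V_f(s_j)>U_j(s_j)+3\lambda$ for the final $U_j$. In that episode $\max_aQ_T(s_j,a)$ exceeds the announcement. Ask therefore stops with a correction in some layer $h\ge j$, and $f\in A_h$. $\square$

## 4 Teaching with the Fewest Corrections

A valid correction confines $f$ to a set of small mass. That set may still contain a lock as deep as any in $F$, so counting eliminated functions cannot give the bound we want. We will show that such wasted corrections are unlikely when $f$ is itself distributed according to $p$.

We therefore first treat an instance drawn from a known, finitely supported prior, and then remove the prior by minimax duality, as in [9]. Exploration is bounded through information gain, as in [10]. Let $L=L_{K,\lambda}(F)$ and set

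$$\alpha=\frac\delta5,\qquad\theta=\frac{\alpha^4}{100(L+2)^2HK},\qquad M=\Big\lceil\frac{2\ln|F|+1}{\alpha\beta^2}\Big\rceil,\qquad\eta=\frac{\alpha\beta}M.$$

---
**Algorithm 2** A student for a known prior

Repeat for at most $M$ rounds:

1. Let $p$ be the posterior distribution of $f$. Run Survey$(p)$, and let $p'$ be the new posterior.
2. Call the round *calm* if $|p'(E)-p(E)|\le\beta/2$ for all $E\subseteq F$.
3. If the round is calm and solved, return $\pi$.
4. If the round is calm and stuck, run Ask. Halt if $L+1$ corrections have now been received.

If no policy has been returned, return an arbitrary one.

---

### 4.1 Theoretical Guarantees

The central step compares independent replays of one call to Ask. Each replay confines $f$ to a small set, and the functions surviving one replay rarely lie in the set found by another. The replays therefore form the positions of a dial.

**Lemma 2.** *Let $\nu$ be the expected number of calls to Ask in Algorithm 2. The probability of receiving $L+1$ corrections, all valid, is at most $5\nu\sqrt{HK\theta}$.*

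*Proof.* Let $m=\lceil\sqrt{HK/\theta}\rceil$ and $\xi=HK/m+2\theta m$, so that $\xi\le5\sqrt{HK\theta}$. Consider a history $\omega$ of positive probability that does not end inside a call to Ask. Let $\nu(\omega)$ be the conditional expected number of later calls. For $Y\subseteq F$, let $W_\ell(Y,\omega)$ be the conditional probability that $f\in Y$, that at least $\ell$ more corrections occur, and that the first $\ell$ of them are valid. We claim that

$$Y\text{ contains no lock with }\ell\text{ dials}\quad\Longrightarrow\quad W_\ell(Y,\omega)\le\xi\,\nu(\omega). \tag{5}$$

The lemma is the case $Y=F$, $\ell=L+1$, with $\omega$ empty.

We prove (5) for all $Y$ and $\ell$ together, by backward induction over the finite tree of histories. If $\ell=0$, then $Y$ is empty and there is nothing to prove. So let $\ell\ge1$. At a terminal history $W_\ell=0$. If the next step is not a call to Ask, we average (5) over that step.

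Suppose then that Ask is called at $\omega$. The sets $A_h$ and functions $u_h$ are determined by $\omega$. The round is calm, so (2) gives $p'(D_x)\le2\theta$ for all $x$. Given $\omega$, draw $m$ independent copies $(f_i,\omega_i)$ of the pair consisting of $f$ and the history at the end of the call. Let $P$ be the set of copies that end in a correction. For $i\in P$, let the correction be $x_i\in X_{h_i}$ and put

$$Y_i^+=\{g\in Y\cap A_{h_i}:g(x_i)>u_{h_i}(x_i)+\lambda\},\qquad Y_i'=Y_i^+\setminus\bigcup_{j\in P,\ j\ne i}D_{x_j}.$$

By (4) and the definition of validity,

$$m\,W_\ell(Y,\omega)=\mathbb E\Big[\sum_{i\notin P}W_\ell(Y,\omega_i)+\sum_{i\in P}W_{\ell-1}(Y_i^+,\omega_i)\Big]. \tag{6}$$

For $j\ne i$, the function $f_i$ has law $p'$ and is independent of $\omega_j$. So the probability that $j\in P$ and $f_i\in D_{x_j}$ is at most $2\theta$. Replacing each $Y_i^+$ by $Y_i'$ therefore lowers the right side of (6) by at most $2\theta m^2$.

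Next, if $i\ne j$ and $h_i=h_j=h$, every $g\in Y_i'$ lies in $A_h\setminus D_{x_j}$ and hence has $g(x_j)\le u_h(x_j)$. Suppose $K$ of the sets $Y_i'$ from one layer each contained a lock with $\ell-1$ dials. Their inputs $x_i$ and levels $u_h(x_i)$ would then give a lock with $\ell$ dials in $Y$, contrary to assumption.

So at most $HK$ of the sets $Y_i'$ contain a lock with $\ell-1$ dials. We bound their terms by $1$ and apply the induction hypothesis to all other terms. Since $\mathbb E[\nu(\omega_i)]=\nu(\omega)-1$, this gives

$$m\,W_\ell(Y,\omega)\le2\theta m^2+HK+m\xi(\nu(\omega)-1)=m\xi\,\nu(\omega).\qquad\square$$

**Theorem 2.** *Let $F$ be a finite class, $K\ge2$, $\epsilon,\delta\in(0,1)$ and $\lambda=\epsilon/(13H)$. There is a randomized student that has TI bound $L_{K,\lambda}(F)$ with $\mathrm{poly}(K,H,1/\epsilon,1/\delta,\log|F|)$ episodes on the set of all $\lambda$-realizable instances. It makes at most one announcement per episode.*

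*Proof.* Fix a finitely supported prior on $\lambda$-realizable instances and run Algorithm 2. It plays at most $N=M(In+HIn')$ episodes. This number does not depend on the prior, and it is polynomial because $L\le\log_2|F|$.

Say that a round *fails* if one of (a)–(c) in Lemma 1 is violated. The expected number of failed rounds is at most $M\eta=\alpha\beta$. We bound the expected number of each kind of round that does not return a policy.

*Rounds that are not calm.* The expectation of $\mathrm{KL}(p'\|p)$ is the mutual information between $f$ and the survey, conditional on the past. By the chain rule, these expectations sum to at most $\ln|F|$. In a round that is not calm, Pinsker's inequality gives $\mathrm{KL}(p'\|p)\ge\beta^2/2$. So there are at most $2\ln|F|/\beta^2$ such rounds in expectation.

*Calm refuted rounds.* Here $f\in C$ has conditional probability $p'(C)\ge\beta/2$, and it makes the round fail. So there are at most $2\alpha$ such rounds in expectation.

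*Calm stuck rounds.* Here $f\in C$ has conditional probability at least $\alpha-\beta/2\ge\alpha/2$, and it causes a correction or a failure. At most $L+1$ corrections occur. So the expected number $\nu$ of such rounds is at most $2(L+2)/\alpha$.

The three bounds sum to at most $(2\ln|F|+1)/\beta^2\le\alpha M$. The student receives at most $L$ corrections and returns a policy with $J(\pi)\ge J(\pi_T)-\epsilon$ unless one of the following occurs.

1. Some round fails. This has probability at most $\alpha$.
2. All $M$ rounds pass without a policy being returned. By Markov's inequality this has probability at most $\alpha$.
3. A policy is returned in line 3 while $f\notin C$. This has probability at most $\alpha+\beta/2\le2\alpha$.
4. There are $L+1$ corrections, all valid. By Lemma 2 this has probability at most $5\sqrt{HK\theta}\cdot2(L+2)/\alpha=\alpha$.

Algorithm 2 therefore succeeds with probability at least $1-\delta$ under the prior.

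It remains to remove the prior. Let $\Sigma$ be the set of deterministic students that play at most $N$ episodes, make at most one announcement per episode, and return a deterministic Markov policy. We restrict their announcements to the finite set $\{2\lambda\}\cup\{g(x)+2\lambda:g\in F,x\in X\}$. Then $\Sigma$ is finite, and it contains Algorithm 2 for every prior.

By von Neumann's minimax theorem, for every finite set of instances some mixture over $\Sigma$ succeeds with probability at least $1-\delta$ on each of them. The mixtures that achieve this on a given instance form a closed subset of a compact simplex. These subsets have the finite intersection property, so one mixture works for all instances. $\square$

The two theorems use different values of $K$ and $\lambda$, but these are polynomially related. The number of corrections is the same in both, which gives an exact characterization.

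**Corollary 1.** *Let $G_1,G_2,\dots$ be classes with $\log|G_k|\le\mathrm{poly}(k)$, and let $b_1,b_2,\dots$ be nonnegative integers. The following are equivalent.*

*(i) In every domain over $G_k$, some student has TI bound $b_k$ on the realizable instances, with a number of episodes bounded by one polynomial in $k,H,1/\epsilon,1/\delta$.*

*(ii) There is a polynomial $K=K(k,1/\lambda)$ such that $L_{K,\lambda}(G_k)\le b_k$ for all $k$ and all $\lambda\in(0,1)$.*

*Proof.* Readouts do not increase the lock depth, so (ii) implies (i) by Theorem 2. Conversely, suppose $L_{K,\lambda}(G_k)>b_k$ with $K\ge20$. Apply Theorem 1 with $\ell=b_k+1\le\log_2|G_k|$. For $H=2\ell$, $\epsilon=\lambda/2$ and $\delta=1/2$, a student with TI bound $b_k$ needs more than $K/20$ episodes. Under (i), this bounds $K$ by a polynomial in $k$ and $1/\lambda$. $\square$

### 4.2 Example Classes

**Example 1 (disjunctions and conjunctions).** Call a class a *chain* if it is totally ordered pointwise. Suppose each function in $G$ is a maximum of $m$ functions, one from each of $m$ fixed chains. Then $L_{m+1,\lambda}(G)=0$. Otherwise two positions of a dial would attain their high values in the same chain, and those two members of the chain would be incomparable. This covers disjunctions, and tables over $m$ aggregated cells.

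In contrast, monotone conjunctions of $k$ variables have depth at least $\lfloor k/(2\lceil\log_2K\rceil)\rfloor$ for $\lambda<1$. Split the variables into blocks of size $2\lceil\log_2K\rceil$, and choose $K$ pairwise incomparable subsets of each block. The input for position $i$ of a dial turns on the $i$-th subset of its block and every variable outside that block. The depth is also at most $k/\log_2K$. This quantifies, for value functions, the contrast between the two classes drawn in [1].

**Example 2 (unknown representations).** Let $F$ be a union of $R$ classes, each with $L_{K_0,\lambda}=0$, and let $K>K_0$. At any node of a lock, fewer than $K_0$ positions lead to a leaf from a given class. Hence $K^L\le RK_0^L$, and so

$$L_{K,\lambda}(F)\le\frac{\log R}{\log(K/K_0)}.$$

For instance, suppose that states are strings of $d\ge2$ bits, there are $A$ actions, and $Q_T$ depends only on the layer, the action and $k$ unknown bits. Take $F$ to consist of all such tables with values on a $\lambda$-grid. With $K_0=HA2^k+1$ and $K=dK_0$, Theorem 2 uses at most $k$ corrections, although the table has $HA2^k$ unknown entries.

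**Example 3 (linear values).** Let $Q_T$ be linear in $d$ features, with feature norm at most $1$ and weight norm at most $B$. There is a $\lambda$-cover of size $(1+2B/\lambda)^d$. Taking $K=\lceil(1+2B/\lambda)^c\rceil$ shows that $d/c$ corrections suffice with polynomial exploration, for any constant $c\ge1$.

**Example 4 (mistake bounds overcharge the teacher).** A class of $2^k$ thresholds is a chain, so it contains no dial. Yet a deterministic online learner allowed $K$ abstentions and false positives in total can be forced into $\lfloor k/\log_2(K+2)\rfloor$ false negatives. The adversary splits the remaining thresholds into $K+2$ intervals and presents the boundaries in increasing order. It answers $0$ until the learner predicts $0$, then answers $1$ and recurses. So pessimistic mistakes, the quantity used in [1], do not characterize the TI bound in our setting.

## 5 Replacing Announcements with Requests

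In interactive imitation learning the student makes *requests*: at a state it chooses, it is shown the teacher's action [3, 4, 11]. One might hope that the lock depth also bounds the number of requests, perhaps up to factors of $H$ and $1/\epsilon$. It does not. Announcements let the teacher point out a rare state at which its advice is valuable, and requests cannot imitate this.

**Theorem 3.** *For every $r\ge1$ there is a class $F$ with $H=2$, $\log|F|\le\mathrm{poly}(r)$, and $L_{K,\lambda}(F)\le1$ for some $K=O(r^8)$ and all $\lambda$, with the following property. For every student that makes at most $r$ requests, makes no announcements and plays at most $2^r$ episodes, there is a realizable instance with an optimal teacher of value $1$ on which $\mathbb E[J(\pi)]\le1/10$.*

*Proof.* Let $t=20r^2$ and $d=r+1$, and let $q$ be a prime between $80rtd$ and $160rtd$. We use the standard fact that the graphs of distinct low-degree polynomials are nearly disjoint.

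The start state $z$ is uniform in $\mathbb F_q^d$, and its actions are the vectors $a\in\mathbb F_q^d$. We identify $(z,a)$ with the polynomial of degree less than $2d$ whose high coefficients are $z$ and whose low coefficients are $a$. Each polynomial is also a state in layer $2$, alongside a sink of value $0$.

A hypothesis $g$ is a list of $t$ points of $\mathbb F_q^2$. A polynomial *meets* $g$ if its graph contains one of these points. The actions in layer $2$ are the hypotheses and one default action. The function for $g$ equals $1$ at a start pair $(z,a)$ that meets $g$. In layer $2$ it equals $1$ when the state meets $g$ and the action is $g$. It is $0$ elsewhere.

Take $K=q^2+1$ and suppose there is a lock with two dials. Each set $Y_i$ of its outer dial has at least two members, so each $x_i$ is a start pair. Choose $g_i\in Y_i$ and a point of $g_i$ on the graph of $x_i$. No other $g_j$ meets $x_i$, so these $K$ points are distinct. This is impossible, and so $L_{K,\lambda}(F)\le1$.

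Now draw the points of $g$ independently and uniformly. For each start state $z$, independently choose a uniform index in $[t]$. Then choose an *exit* uniformly among the $q^{d-1}$ actions whose polynomial passes through the point with that index. The exit ends the episode with reward $1$. Any other action $a$ leads to the state $(z,a)$, where rewards are given by the function for $g$. That function is then $Q^*$. The teacher takes exits. In layer $2$ it plays $g$ if the state meets $g$, and the default action otherwise.

Append one unassisted episode of the output policy, so that there are at most $2^{r+1}$ episodes. Consider a *mock run* in which every episode has a fresh index and exit, and the indices for episodes with a start request are drawn without replacement. A start request reveals the exit, and playing a revealed exit pays $1$. Every other start action leads to layer $2$. There, all rewards are $0$ and all requests receive the default action. The appended episode earns nothing in this run.

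For fixed $z$, choosing a uniform point and then a uniform action through it is equivalent to choosing a uniform action and then a uniform point on its graph. So, given the indices and the student's entire view of the mock run, the points of $g$ are independent. Each is uniform either on $\mathbb F_q^2$ or on the graph of a revealed polynomial.

The real and mock runs can be coupled to agree unless one of the following occurs.

1. A start state repeats. This has probability at most $2^{2r+2}q^{-d}$.
2. The index for a start request would have repeated an earlier one. This has probability at most $r^2/(2t)=1/40$.
3. An unrevealed exit is played. This has probability at most $2^{r+1}q^{-r}$.
4. The action $g$ is played in layer $2$. This has probability at most $2^{r+1}q^{-t}$.
5. No start state repeats, and a request is made at a layer-$2$ state that meets $g$. Any such state differs from every revealed polynomial, so its graph contains each point of $g$ with probability at most $2d/q$. This event therefore has probability at most $2rtd/q\le1/40$.

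Since $q\ge3200$, events 1, 3 and 4 together have probability at most $3\cdot2^{2r+2}q^{-r}<1/20$. Hence $\mathbb E[J(\pi)]\le1/10$ on average over the instances, and so on at least one of them. $\square$

By Theorem 2, the same class is learned with a single correction and $\mathrm{poly}(r)$ episodes once announcements are allowed.

## 6 Related Work and Conclusions

The TI criterion and the utility channel are due to Walsh, Hewlett and Morrison [1], building on [5]. They argued by example that the channel matters for their model-based student. Theorem 3 gives a separation from requests that holds for all students in the model-free setting.

The closest model-free results use requests. Amortila et al. [3] obtain $\tilde O(d)$ requests with polynomial exploration for linear state values, using resets, and prove a lower bound of $\tilde\Omega(\sqrt d)$. Viano et al. [4] assume only that the teacher's action values are realizable. They use no rewards, and their number of requests grows with $H$, $1/\epsilon$ and $\log|F|$. They also show that offline demonstrations are insufficient, and the halls in Theorem 1 exhibit a similar obstruction. Our teacher is stronger than theirs, since it compares its own value with an announcement. In return, the count is exact for each class. Interventions triggered by value comparisons also appear in [12]. Without a teacher, guarantees under realizability are known for aggregated states [13], and for coverable MDPs with resets [14].

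Trading mistakes against abstentions by thresholding the mass of a version space goes back to Sayedi, Zadimoghaddam and Blum [15]. Zhang and Chaudhuri [16] characterized that trade-off by mistake trees. A lock is more restrictive than such a tree, because each position must be low at all the other inputs of its dial and not only at the earlier ones. This parallels the distinction between the star number and the eluder dimension [17].

We have shown that, with polynomial exploration, a model-free student needs one correction for each dial of the deepest lock in its value class, and no more. The result concerns information and not computation. The student of Theorem 2 comes from a minimax argument, its exploration bound is a polynomial of high degree, and we do not claim that it can be run efficiently. The lower bound is a worst case over domains with monotone readouts, so a particular domain may be easier. Finding efficient students that attain the lock depth remains open.
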